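# Importance-Weighted Stein Variational Gradient Descent with Finitely Many Particles: Beyond the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Richtárik showed that importance weights let the Stein Variational Gradient Descent (SVGD) flow reduce the Stein Fisher information at rate $4/T$ from any initial distribution. Their theorem needs infinitely many particles. With $N$ particles, the best known bounds for SVGD contain the Monte Carlo error $1/N$. We construct an $N$-particle version of their flow that needs no density estimation. It attains their rate, with asymptotically the same constant, up to an error $\operatorname{polylog}(N)/N^2$. No set of $N$ equally weighted points improves this error by more than a factor $N^{o(1)}$. The results hold for inverse multiquadric kernels and smooth dissipative potentials, analytic if weights are used. The particles receive occasional random perturbations, which may be as small as any inverse power of $N$. We also prove a discrete time version for unweighted SVGD, and remove the perturbations for unweighted SVGD in dimension one.

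## 1 Introduction

Bayesian computation often requires a finite set of points that represents a probability density
$$\pi(x)=e^{-V(x)},\qquad x\in\mathbb R^d.$$
SVGD (Liu & Wang, 2016) produces such a set by moving interacting particles along a kernel vector field. Its progress is measured by the Stein Fisher information $I$, the square of the kernelized Stein discrepancy. With infinitely many particles, the average of $I$ over the time interval $[0,T]$ is at most $D_{\rm KL}(\rho_0\mid\pi)/T$, where $\rho_0$ is the initial distribution (Liu, 2017).

To remove the initial divergence, Sun & Richtárik (2022) multiplied the vector field by $(\pi/\rho_t)^\beta$. Their main theorem states that, for $\beta\in(-1,0)$, this $\beta$-SVGD flow satisfies
$$\frac1T\int_0^T I(\rho_t)\,dt\le\frac1{|\beta|(1+\beta)T}.\tag{1}$$
The proof presupposes a smooth solution. It does not apply to particles, for which the ratio $\pi/\rho_t$ is undefined.

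For the empirical measure $\mu_t$ of $N$ unweighted particles, Banerjee et al. (2025) proved
$$\frac1T\int_0^T\mathbb E\, I(\mu_t)\,dt\le\frac{D_{\rm KL}(\rho_0\mid\pi)}T+\frac CN.\tag{2}$$
The last term matches the error of independent samples from $\pi$, and they suggested that it is optimal in $N$. We show that a particle system can combine the right-hand side of (1) with an error $N^{-2+o(1)}$.

### 1.1 Summary of contributions

- **A particle flow.** One extra scalar per particle turns the $\beta$-SVGD flow with truncated weights into a closed system of ordinary differential equations.
- **Convergence rate.** With small perturbations, this system satisfies (1) up to an adjustable truncation error and a term $\operatorname{polylog}(N)/N^2$ (Theorem 1).
- **Optimality.** Every empirical measure of $N$ points has $I\ge N^{-2-o(1)}$ (Theorem 2). In dimension one, the unmodified SVGD flow attains this exponent (Theorem 3).
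- **Algorithm.** Discrete time SVGD with clipped steps and the same perturbations reaches Stein discrepancy $\sqrt\varepsilon$ using $\tilde O(\varepsilon^{-1/2})$ particles and $O(\varepsilon^{-1})$ iterations (Theorem 4).

### 1.2 Related works

The population limit of SVGD was analyzed by Liu (2017), Korba et al. (2020) and Salim et al. (2022). Shi & Mackey (2023) obtained the first finite-particle rate, $I=O(1/\log\log N)$, which (2) improved to $O(1/N)$. In discrete time, Liu et al. (2027) reach $O(1/N)$ in $N^2$ iterations. These are the closest results to ours. They treat unperturbed SVGD with general kernels, and their constants are polynomial in $d$. Our improvement concerns the dependence on $N$ for fixed $d$.

Xu et al. (2022) showed that point sets with Stein discrepancy below the Monte Carlo rate exist, and observed such rates numerically for particle methods. SVGD with Langevin noise was studied by Priser et al. (2024) and Banerjee & Kim (2026).

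Our proofs borrow three ideas. Representing a density by the region under its graph underlies the transport-collapse method (Brenier, 1984) and slice sampling (Neal, 2003). Gorham & Mackey (2017) discovered that inverse multiquadric Stein discrepancies control tails, and Lemma 3 is a quantitative form of this. The covering estimate for analytic functions goes back to Kolmogorov & Tikhomirov (1959).

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell^1$ norms. A standard Laplace variable has density $e^{-|t|}/2$. Throughout, $N\ge3$. Positive constants $c,C$ may change from line to line. They depend only on $d$, $V$ and the kernel, and in particular not on $\rho_0$.

### 2.2 Rényi divergence

For $\beta\in(-1,0)$, the Rényi divergence of order $1+\beta$ is defined by
$$e^{\beta \mathrm D_{1+\beta}(\rho\mid\pi)}=\int(\rho/\pi)^{1+\beta}\,d\pi\in(0,1].$$
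We abbreviate $\mathrm{KL}_0=D_{\rm KL}(\rho_0\mid\pi)$ and assume that it is finite.

### 2.3 Background on SVGD

Let $\mathcal H$ be the $d$-fold product of the reproducing kernel Hilbert space of a kernel $k$. The Stein operator, the SVGD field and the Stein Fisher information are
$$\mathcal Tf=\operatorname{div}f-\langle\nabla V,f\rangle,\qquad v_\mu=\int\big[\nabla_yk(\cdot,y)-k(\cdot,y)\nabla V(y)\big]d\mu(y),\qquad I(\mu)=\|v_\mu\|_{\mathcal H}^2.$$
The reproducing property gives
$$\int\mathcal Tf\,d\mu=\langle f,v_\mu\rangle_{\mathcal H},\qquad f\in\mathcal H.\tag{3}$$
The $\beta$-SVGD flow is the equation $\partial_t\rho_t+\operatorname{div}\big(\rho_t(\pi/\rho_t)^\beta v_{\rho_t}\big)=0$.

## 3 Continuous time dynamics of the particle flow

We state the results here and prove them in Appendix B.

### 3.1 The $\beta$-SVGD particle flow

**Assumption 1.** $V\in C^2$, $\|\nabla^2V\|_{op}\le L$, and $\langle x,\nabla V(x)\rangle\ge m\|x\|^2-b$ for some $m,b>0$.

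**Assumption 2.** $k(x,y)=(1+\|x-y\|^2)^{-\theta}$ with $\theta\in(0,1)$.

These two assumptions are in force throughout. The next one is needed only when $\beta<0$.

**Assumption 3.** $\nabla V$ extends holomorphically, with polynomial growth, to a strip $\|\operatorname{Im}x\|<r_0$.

Finite Gaussian mixtures with a common covariance satisfy Assumptions 1 and 3. So do logistic regression posteriors with a Gaussian prior.

Fix $\beta\in(-1,0]$ and $\tau\in(0,1/2]$. In terms of the log-ratio $\ell=\log(\rho/\pi)$, the importance weight is $e^{-\beta\ell}$. We truncate it smoothly:
$$w(\ell)=\frac{e^{-\beta\ell}+\tau}{1+\tau e^{-\beta\ell}}\in[\tau,1/\tau].$$
Then $w(\ell)\to e^{-\beta\ell}$ as $\tau\to0$, and $w\equiv1$ when $\beta=0$. Given a time-dependent field $v_t$, consider
$$\dot x=\big(w(\ell)+w'(\ell)\big)v_t(x),\qquad\dot\ell=-w(\ell)\,\mathcal Tv_t(x).\tag{4}$$
We also use the coordinate $z=\ell-V(x)$. A particle is initialized by
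$$x\sim\rho_0,\qquad z=\log\rho_0(x)-\xi,\qquad\xi\sim\mathrm{Exp}(1)\text{ independent of }x.\tag{5}$$
Taking $v_t=v_{\rho_t}$ in the next statement shows that (4) represents the truncated $\beta$-SVGD flow exactly.

**Proposition 1.** *Let $t\mapsto v_t\in\mathcal H$ be continuous, and let $\rho_t$ be a positive $C^1$ solution of $\partial_t\rho_t+\operatorname{div}\big(\rho_t\,w(\log\frac{\rho_t}\pi)\,v_t\big)=0$. Then the solution of (4)–(5) satisfies $x(t)\sim\rho_t$.*

**Definition 1 ($\beta$-SVGD particle flow).** Fix $\sigma>0$. Initialize $N$ particles independently by (5), and write $\mu_t=\frac1N\sum_i\delta_{x_i(t)}$. Repeat the following *round*.

1. Move all particles by (4) with $v_t=v_{\mu_t}$, until the integral of $\sqrt{I(\mu_t)}$ over the round equals $\tau/2$.
2. Add $\sigma$ times an independent standard Laplace variable to each coordinate of each $(x_i,z_i)$, and set $\ell_i=z_i+V(x_i)$.

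For $\beta=0$, the positions follow ordinary SVGD between perturbations, and the extra coordinate can be dropped.

**Theorem 1 (Main result).** *Let $\beta\in(-1,0]$, $\tau\in(0,1/2]$ and $\sigma\in(0,1/N]$. If $\beta<0$, let Assumption 3 hold. Then the particle flow almost surely exists for all time, and for every $T\ge1$,*
$$\frac1T\int_0^T\mathbb E\,I(\mu_t)\,dt\le\frac{(1+\tau)\mathcal D+\tau}T+\frac{\big(\tau^{-1}\log(1/\sigma)\big)^C}{N^2},\tag{6}$$
*where*
$$\mathcal D=\begin{cases}\dfrac{1-e^{\beta\mathrm D_{1+\beta}(\rho_0\mid\pi)}}{|\beta|(1+\beta)}+\tau\,\mathrm{KL}_0,&\beta\in(-1,0),\\[2mm]\mathrm{KL}_0,&\beta=0.\end{cases}$$

For example, take $\beta=-1/2$, $\sigma=N^{-10}$ and $\tau=1/\log N$, with $N\ge8$. Then
$$\frac1T\int_0^T\mathbb E\,I(\mu_t)\,dt\le\frac1T\left(4+\frac{5+2\,\mathrm{KL}_0}{\log N}\right)+\frac{(\log N)^C}{N^2}.$$
For every $\beta\in(-1,0)$, the same $\sigma$ and $\tau$ recover the bound (1) as $N\to\infty$. No smooth solution of the limiting equation is needed.

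Alternatively, $\beta=-1/2$ and $\tau=1/(5+2\,\mathrm{KL}_0)$ make the first term of (6) at most $5/T$ for every $N$. The initial distribution then affects the number of particles required, but not the time.

**Remark 1.** Like (1), this statement concerns the time of a flow whose weights involve the normalized density $\pi$. The weights can be as large as $1/\tau$, so it does not give an iteration count independent of $\rho_0$. The exponent $C$ grows with $d$.

We outline the proof. A discrete entropy decreases at rate $I(\mu_t)$. If the transport maps were fixed in advance, the particles would be independent, and the expectation of this entropy would be bounded below. The actual maps depend on the particles. However, the map of a whole round is analytic, so it is described to within the noise level by $\operatorname{polylog}(N)$ bits, however long the round lasts. Paying for these bits gives, roughly,
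$$\int_0^TI\,dt\le\mathcal D+\frac{\operatorname{polylog}N}N\int_0^T\sqrt I\,dt,$$
and Young's inequality yields $N^{-2}$. The error thus accumulates with the distance travelled, whereas in (2) it accumulates with time.

### 3.2 Optimality and the unperturbed flow

The exponent of $N$ in (6) cannot be improved by any method that outputs equally weighted points.

**Theorem 2.** *For all $x_1,\dots,x_N\in\mathbb R^d$,*
$$I\Big(\frac1N\sum_{i=1}^N\delta_{x_i}\Big)\ge N^{-2}e^{-C\sqrt{\log N}}.$$

In dimension one, ordinary SVGD attains this exponent without any randomness.

**Theorem 3.** *Let $d=1$, and let $\dot x_i=v_{\mu_t}(x_i)$ start from any $x_1<\dots<x_N$. Put*
$$H=\frac1N\sum_{i=1}^NV(x_i)-\frac1N\sum_{i=1}^{N-1}\log\big(N(x_{i+1}-x_i)\big).$$
*Then for all $T>0$,*
$$\frac1T\int_0^TI(\mu_t)\,dt\le\frac{2H(0)+C}T+\frac{(\log N)^C}{N^2}.$$

## 4 The perturbed SVGD algorithm

We now discretize the case $\beta=0$. The method needs only $\nabla V$ and samples from $\rho_0$. Computing $I(\mu_n)$ costs $O(N^2d)$ operations, the same order as one SVGD step.

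> **Algorithm 1.** Input: step size $\gamma$, noise level $\sigma$.
>
> Draw $x_1,\dots,x_N$ independently from $\rho_0$ and set $a=0$. For $n=0,1,\dots$:
>
> 1. Set $\mu_n=\frac1N\sum_i\delta_{x_i}$, $I_n=I(\mu_n)$ and $\gamma_n=\gamma/\max\{1,\sqrt{I_n}\}$.
> 2. Update $x_i\leftarrow x_i+\gamma_nv_{\mu_n}(x_i)$ for all $i$, and $a\leftarrow a+\gamma_n\sqrt{I_n}$.
> 3. If $a\ge1/64$, add $\sigma$ times an independent standard Laplace variable to each coordinate of each particle, and reset $a=0$.

### 4.1 Non-asymptotic analysis

The admissible step size does not depend on $N$, on $\rho_0$ or on the number of iterations.

**Theorem 4.** *Let $0<\gamma\le\min\{1/64,\,1/(L+4d)\}$ and $\sigma\in(0,1/N]$. For every integer $T\ge1/\gamma$,*
$$\frac1T\sum_{n<T}\mathbb E\min\{I_n,\sqrt{I_n}\}\le\frac{3\,\mathrm{KL}_0+1}{\gamma T}+\frac{(\log(1/\sigma))^C}{N^2}.$$

If the right-hand side is at most $\varepsilon\le1$, then $\frac1T\sum_{n<T}\mathbb E\sqrt{I_n}\le2\sqrt\varepsilon$. This follows from Jensen's inequality and $\sqrt I\le J+\sqrt J$, where $J=\min\{I,\sqrt I\}$.

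Hence, with $\sigma$ an inverse power of $N$, Stein discrepancy $O(\sqrt\varepsilon)$ is reached with $\tilde O(\varepsilon^{-1/2})$ particles and $O(\varepsilon^{-1})$ iterations. Theorem 3 of Liu et al. (2027) uses $O(\varepsilon^{-1})$ particles and $O(\varepsilon^{-2})$ iterations. The number of gradient evaluations falls from $O(\varepsilon^{-3})$ to $\tilde O(\varepsilon^{-3/2})$.

## 5 Conclusion

The rate of the $\beta$-SVGD flow can be achieved with finitely many particles, with a particle error that is optimal up to $N^{o(1)}$. We have not removed the perturbations for $d\ge2$ or for $\beta<0$. Our bounds concern time averages rather than the last iterate, and our tail estimate does not cover the Gaussian kernel.

## References

- S. Banerjee, K. Balasubramanian, P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. ICLR, 2025. arXiv:2409.08469.
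- S. Banerjee, D. Kim. Quantitative target convergence and uniform-in-time propagation of chaos for Langevin-regularized SVGD. arXiv:2608.28827, 2026.
- Y. Brenier. Averaged multivalued solutions for scalar conservation laws. SIAM J. Numer. Anal., 1984.
- J. Gorham, L. Mackey. Measuring sample quality with kernels. ICML, 2017.
- A. Kolmogorov, V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. Uspekhi Mat. Nauk, 1959.
- A. Korba, A. Salim, M. Arbel, G. Luise, A. Gretton. A non-asymptotic analysis for Stein variational gradient descent. NeurIPS, 2020.
- Q. Liu. Stein variational gradient descent as gradient flow. NeurIPS, 2017.
- Q. Liu, D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. NeurIPS, 2016.
- Z. Liu, S. Ghosh, Y. Lu, T. Nowicki. Improved analysis of Stein variational gradient descent. arXiv:2612.41400, 2027.
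- R. Neal. Slice sampling. Ann. Statist., 2003.
- V. Priser, P. Bianchi, A. Salim. Long-time asymptotics of noisy SVGD outside the population limit. arXiv:2406.11929, 2024.
- A. Salim, L. Sun, P. Richtárik. A convergence theory for SVGD in the population limit under Talagrand's inequality T1. ICML, 2022.
- J. Shi, L. Mackey. A finite-particle convergence rate for Stein variational gradient descent. NeurIPS, 2023.
- I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Trans. Inform. Theory, 2006.
- L. Sun, P. Richtárik. Improved Stein variational gradient descent with importance weights. arXiv:2210.00462, 2022.
- L. Xu, A. Korba, D. Slepčev. Accurate quantization of measures via interacting particle-based optimization. ICML, 2022.

## A Calculus

### A.1 The kernel

With $k_t(x,y)=e^{-t\|x-y\|^2}$, we have
$$k=\frac1{\Gamma(\theta)}\int_0^\infty t^{\theta-1}e^{-t}k_t\,dt.\tag{7}$$
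The spectral measure $\varrho$ of $k$ is therefore the corresponding mixture of the laws $\mathcal N(0,2t\,\mathrm{Id})$. Each $v\in\mathcal H$ has the form $v(x)=\int e^{i\langle\zeta,x\rangle}h(\zeta)\,d\varrho(\zeta)$ with $\|h\|_{L^2(\varrho)}=\|v\|_{\mathcal H}$. Moreover,
$$\int\|\zeta\|^2d\varrho=2\theta d,\qquad\int e^{-2\langle\zeta,y\rangle}d\varrho=(1-4\|y\|^2)^{-\theta}\quad(\|y\|<1/2).$$
By Cauchy–Schwarz, on $\mathbb R^d$,
$$\|v\|\le\|v\|_{\mathcal H},\qquad\|\nabla v\|_F\le\sqrt{2d}\,\|v\|_{\mathcal H},\qquad|\operatorname{div}v|\le\sqrt{2d}\,\|v\|_{\mathcal H}.\tag{8}$$
Also, $v$ is holomorphic on $\|\operatorname{Im}x\|<1/2$, and bounded by $2\|v\|_{\mathcal H}$ on $\|\operatorname{Im}x\|\le1/4$. Cauchy's estimate then gives
$$\|v\|\le2\|v\|_{\mathcal H},\qquad\|\nabla v\|_{op}\le16\|v\|_{\mathcal H}\qquad\text{on }\|\operatorname{Im}x\|\le1/8.\tag{9}$$

### A.2 The lifted flow

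Write $y=(x,z)\in\mathbb R^{d+1}$ and define
$$\lambda(dy)=e^z\,dx\,dz=e^{\ell-V(x)}\,dx\,d\ell.$$
The law (5) is the restriction of $\lambda$ to $\{z\le\log\rho_0(x)\}$. Also, $\lambda\{\ell\le t\}=e^t$.

**Lemma 1.** *Let $t\mapsto v_t\in\mathcal H$ be continuous on a compact interval.*

*(a) The flow map of (4) is a diffeomorphism preserving $\lambda$.*

*(b) If $\int\|v_t\|_{\mathcal H}dt\le\tau/2$, then $x$ changes by at most $1$, and $z$ by at most $\sqrt{2d}+2\log(1/\tau)$.*

*Proof.* Differentiating $\log w$ gives $0\le w'\le w$. Hence $\|\dot x\|\le2\tau^{-1}\|v_t\|_{\mathcal H}$. From (4),
$$\dot z=-w\operatorname{div}v_t-w'\langle\nabla V,v_t\rangle,\qquad\frac d{dt}\big(z+\log w(\ell)\big)=-(w+w')\operatorname{div}v_t.\tag{10}$$
With (8) and $w\in[\tau,1/\tau]$, this proves (b) and shows that the $C^1$ field (4) is complete. Finally,
$$\operatorname{div}_x\big(e^{\ell-V}(w+w')v_t\big)=e^{\ell-V}(w+w')\mathcal Tv_t=\partial_\ell\big(e^{\ell-V}w\,\mathcal Tv_t\big),$$
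so Liouville's theorem gives (a). ∎

### A.3 Test fields and tails

Put $\psi_p(u)=u^pe^{-u}/p!$. In this subsection $\mu$ is an empirical measure.

**Lemma 2.** *For an integer $p\ge0$ and $a>0$, let $B(x)=\langle x,\nabla V(x)\rangle+2a\|x\|^2-2p-d$. Then*
$$\left|\int\psi_p(a\|x\|^2)B(x)\,d\mu\right|\le C(p+1)^{d/2}a^{-(1+\theta)/2}e^a\sqrt{I(\mu)}.$$

*Proof.* Let $f(x)=\sqrt a\,x\,\psi_p(a\|x\|^2)$. Since $u\psi_p'(u)=(p-u)\psi_p(u)$, we have $\mathcal Tf=-\sqrt a\,\psi_p(a\|x\|^2)B$.

By scaling, the norm of $f$ for the kernel $k_a$ does not depend on $a$. For $k_1$, the functions $(2^{|\alpha|}/\alpha!)^{1/2}x^\alpha e^{-\|x\|^2}$ form an orthonormal basis (Steinwart et al., 2006). Expand $x_j\|x\|^{2p}/p!=\sum_{|\alpha|=p}x^{2\alpha+e_j}/\alpha!$. Since $(2\alpha)!\le4^p(\alpha!)^2$,
$$\|f_j\|_{k_a}^2=\sum_{|\alpha|=p}\frac{(2\alpha+e_j)!}{2^{2p+1}(\alpha!)^2}\le(p+1)^d.$$

For $t\in[a,2a]$, the kernel $k_t-2^{-d/2}k_a$ has a nonnegative Fourier transform. By (7), $k-ca^\theta e^{-2a}k_a$ is therefore positive semidefinite. The inclusion theorem for reproducing kernel spaces gives $\|f\|_{\mathcal H}\le C(p+1)^{d/2}a^{-\theta/2}e^a$. Now apply (3). ∎

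**Lemma 3.** *There is a constant $C_1\ge1$ such that, for all integers $p\ge1$ and all $r\ge C_1\sqrt p$,*
$$\mu\{\|x\|\ge r\}\le C_1p^{(d+3)/2}r^{\theta-1}\sqrt{I(\mu)}+e^{-p}.\tag{11}$$
*Consequently, for each $\eta\in(0,1]$ there is $R_\eta\in[1,(\eta^{-1}\log N)^C]$ such that every empirical measure of $N$ points satisfies*
$$\#\{i:\|x_i\|\ge R_\eta\}\le1+\eta N\sqrt{I(\mu)}.\tag{12}$$

*Proof.* Use Lemma 2 with $a=p/r^2\le1$. Assumption 1 gives $B(x)\ge m\|x\|^2-Cp$. Where $B<0$, we have $\|x\|^2\le Cp$, and so $\psi_p(a\|x\|^2)\le(Cap)^p/p!\le(Ca)^p$. The negative part of the integrand is thus at most $Cp(Ca)^p$.

On the shell $r^2\le\|x\|^2<r^2(1+1/p)$, we have $a\|x\|^2\in[p,p+1]$, so $\psi_p(a\|x\|^2)\ge e^{-2}p^{-1/2}$. If $C_1$ is large, we also have $B\ge mr^2/2$ there. The shell therefore has mass at most
$$Cp^{(d+1)/2}r^{\theta-1}\sqrt{I(\mu)}+(Cp/r^2)^p.$$
Sum this over the radii $r(1+1/p)^{j/2}$, $j\ge0$. The first term gains a factor at most $Cp$, and the second a factor at most $2$. This gives (11) for large $C_1$.

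For (12), take $p=\lceil\log N\rceil$ and use $\theta<1$. ∎

## B Missing proofs

### B.1 Proof of Proposition 1

The function $u_t=\log(\rho_t/\pi)$ satisfies
$$\partial_tu_t+(w+w')(u_t)\langle v_t,\nabla u_t\rangle=-w(u_t)\mathcal Tv_t,$$
and (4) is the characteristic system of this equation. The flow therefore maps the graph of $u_0$ onto the graph of $u_t$. Trajectories do not cross, so it maps $\{\ell\le u_0(x)\}$ onto $\{\ell\le u_t(x)\}$. By Lemma 1(a), the law at time $t$ is $\lambda$ restricted to the latter set. Its $x$-marginal is $\rho_t$. ∎

### B.2 Proof of Theorem 2

Let $R=\max_i\|x_i\|$ and $p_0=\lceil\log2N\rceil$. Choose a constant $R_0>0$ such that $\langle x,\nabla V(x)\rangle+2\|x\|^2\le1/2$ whenever $\|x\|\le R_0$.

If $R\le R_0$, Lemma 2 with $p=0$ and $a=1$ gives $I\ge c$.

If $R\ge C_1\sqrt{p_0}$, then (11) gives $1/N\le C_1p_0^{(d+3)/2}\sqrt I+1/(2N)$, which suffices.

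In the remaining case, $|\langle x_i,\nabla V(x_i)\rangle|\le C_2R^2$ for all $i$ and some constant $C_2$. Take $a=R$ and $p=\lceil R^3+C_2R^2\rceil$. Then $B(x_i)\le-1$ for every $i$. Keeping only the outermost particle in Lemma 2 gives
$$N^{-1}\psi_p(R^3)\le e^{CR}\sqrt I.$$
From $p!\le e\sqrt p\,(p/e)^p$ and $\log t\le t-1$,
$$\log\psi_p(R^3)\ge-\frac{(p-R^3)^2}{R^3}-\log(e\sqrt p)\ge-CR.$$
Hence $\sqrt I\ge N^{-1}e^{-CR}$, and $R\le C\sqrt{\log N}$ in this case. ∎

### B.3 An entropy bound for adaptively chosen maps

Theorems 1 and 4 both follow from the next proposition. Set
$$\Lambda=\tau^{-1}\log(1/\sigma)\ge2\log N>2,\qquad\Psi(\ell)=\int_0^\ell\frac{dt}{w(t)}.$$
The function $\Psi$ is increasing, concave and $\tau^{-1}$-Lipschitz. For a configuration $\mathbf y=(y_1,\dots,y_N)$, put
$$S(\mathbf y)=\frac1N\sum_i\Psi\big(z_i+V(x_i)\big),\qquad n_R(\mathbf y)=\#\{i:\|x_i\|>R\}.$$

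**Proposition 2.** *Let $\mathcal F$ be a family of $\lambda$-preserving diffeomorphisms of $\mathbb R^{d+1}$. Assign to each configuration $\mathbf y$ a map $\phi_{\mathbf y}\in\mathcal F$, so that $\Phi(\mathbf y)=(\phi_{\mathbf y}(y_i))_{i\le N}$ is measurable and $g=S-S\circ\Phi\ge0$. Suppose that, for a constant $A$:*

1. *$\|\phi(y)-y\|_1\le\Lambda^A$ for all $\phi\in\mathcal F$ and all $y$.*
2. *For $R\ge2$ and $0<\epsilon\le1/3$, some subset of $\mathcal F$ of size at most $\exp\big((R\Lambda\log\frac1\epsilon)^A\big)$ is $\epsilon$-dense in $\mathcal F$ for the uniform $\ell^1$ distance on $\{(x,z):\|x\|\le R\}$.*
3. *For each $\eta\in(0,1]$ there is $R\in[2,(\Lambda/\eta)^A]$ such that $n_R\le1+\eta Ng$ everywhere.*

*Let $Y_0$ consist of $N$ independent draws from (5), and let $Y_{j+1}=\Phi(Y_j)+\sigma Z_{j+1}$, where all noise coordinates are independent standard Laplace variables. Let $\nu\ge1$ be a bounded stopping time and $G=\sum_{j<\nu}g(Y_j)$. If $\nu\le1+\Lambda^A\sqrt{TG}$ for a number $T\ge1$, then*
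$$\mathbb EG\le(1+\tau)\mathcal D+\tau+\Lambda^CT/N^2,$$
*where $C$ may also depend on $A$.*

*Proof.* Since $\mathrm{KL}_0<\infty$ and $\pi$ has Gaussian tails, $\rho_0$ has a finite second moment and the initial log-ratios are integrable. By condition 1 and Assumption 1, every $S(Y_j)$ and $g(Y_j)$ is then integrable.

**Step 1: domination by independent dynamics.** Call a nonnegative kernel $Q$ on $\mathbb R^{d+1}$ *admissible* if every $Q(y,\cdot)$ has mass at most one and $\lambda Q\le\lambda$. The noise density $\chi(y)=(2\sigma)^{-d-1}e^{-\|y\|_1/\sigma}$ satisfies $\lambda*\chi=\lambda/(1-\sigma^2)$.

Put $\epsilon=\sigma/N$ and $K=\Lambda^A$. Let $\mathcal U$ be an $\epsilon$-net of the $\ell^1$ ball of radius $K$, contained in that ball, with $|\mathcal U|\le(3K/\epsilon)^{d+1}$. Define, in this order,
$$\mathcal L=\log\big(Ne^K|\mathcal U|\big),\qquad s=\tau^3/8,\qquad\eta=\frac{s\tau}{4\mathcal L}.$$
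Take $R$ from condition 3, and then a net $\mathcal F_\epsilon$ from condition 2. Since $\log(1/\epsilon)\le\Lambda$, each of $\mathcal L$, $R$ and $\log|\mathcal F_\epsilon|$ is at most $\Lambda^C$.

For $\phi\in\mathcal F_\epsilon$, let $Q_\phi$ be the kernel with density
$$Q_\phi(y,y')=(1-\sigma^2)\left[\Big(1-\frac1N\Big)\chi\big(y'-\phi(y)\big)+\frac{e^{-K}}{N|\mathcal U|}\sum_{u\in\mathcal U}\chi(y'-y-u)\right].$$
It is admissible, because $\phi$ preserves $\lambda$ and translation by $u\in\mathcal U$ multiplies $\lambda$ by at most $e^K$.

Given $\mathbf y$, choose $\phi\in\mathcal F_\epsilon$ within $\epsilon$ of $\phi_{\mathbf y}$. A shift of $\ell^1$ size $\epsilon$ changes $\chi$ by a factor at most $e^{1/N}$. Also $(1-\sigma^2)^{-1}(1-1/N)^{-1}\le e^{2/N}$. We use the first term of $Q_\phi$ when $\|x_i\|\le R$. Otherwise we use the second term and condition 1. This gives
$$\chi\big(y'-\phi_{\mathbf y}(y_i)\big)\le\exp\big(3/N+\mathcal L\,\mathbf 1_{\|x_i\|>R}\big)\,Q_\phi(y_i,y').$$
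Multiplying over $i$, the transition kernel $P$ of $(Y_j)$ satisfies
$$e^{-c(\mathbf y)}P(\mathbf y,\cdot)\le\frac1{|\mathcal F_\epsilon|}\sum_{\phi\in\mathcal F_\epsilon}Q_\phi^{\otimes N}(\mathbf y,\cdot),\qquad c(\mathbf y):=3+\log|\mathcal F_\epsilon|+\mathcal L\,n_R(\mathbf y).\tag{13}$$
By condition 3 and the choice of $\eta$,
$$\frac{c(\mathbf y)+\log2}{sN}\le\frac{\Lambda^C}N+\frac\tau4\,g(\mathbf y).\tag{14}$$

**Step 2: a lower bound on the final entropy.** Let $f_0$ be the law (5). Each measure $f=f_0Q_{\phi_1}\cdots Q_{\phi_n}$ has mass at most one and satisfies $f\le\lambda$. With $\xi\sim\mathrm{Exp}(1)$, it follows that
$$f\{\ell\le t\}\le\min\{1,e^t\}=\mathbb P(-\xi\le t).$$
Put $X=-\Psi(-\xi)\in[0,\xi/\tau]$. Since $e^{-s\Psi}$ is decreasing and $\mathbb E\xi^j=j!$, the layer-cake formula gives
$$\int e^{-s\Psi(\ell)}df\le\mathbb Ee^{sX}\le1+s\,\mathbb EX+\sum_{j\ge2}(s/\tau)^j\le e^{s(\mathbb EX+\tau/4)}.$$
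By (13), the law of $Y_n$ weighted by $e^{-\sum_{j<n}c(Y_j)}$ is dominated by an average of such products $f^{\otimes N}$. Therefore
$$\mathbb E\exp\Big(-sNS(Y_n)-\sum_{j<n}c(Y_j)\Big)\le e^{sN(\mathbb EX+\tau/4)}.$$
Multiply by $2^{-n}$, sum over $n\ge1$, and keep only the term $n=\nu$ inside the expectation. Jensen's inequality and (14) give
$$-\mathbb ES(Y_\nu)\le\mathbb EX+\frac\tau4+\frac\tau4\,\mathbb EG+\frac{\Lambda^C}N\,\mathbb E\nu.\tag{15}$$

**Step 3: the initial entropy.** Let $F(r)=\int_1^r\Psi(\log u)\,du$. By (5), and because $\mathbb EX=-\int_0^1\Psi(\log u)\,du$,
$$\mathbb ES(Y_0)+\mathbb EX=\int F(\rho_0/\pi)\,d\pi.$$
We have $F(1)=F'(1)=0$ and $F''(r)=1/(r\,w(\log r))$. If $\beta=0$, then $F(r)=r\log r-r+1$. If $\beta<0$, then $F''(r)\le r^{\beta-1}+\tau/r$, so
$$F(r)\le\frac{r^{1+\beta}-1-(1+\beta)(r-1)}{\beta(1+\beta)}+\tau(r\log r-r+1).$$
In both cases,
$$\mathbb ES(Y_0)+\mathbb EX\le\mathcal D.\tag{16}$$

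**Step 4: conclusion.** A perturbation changes $\ell=z+V(x)$ by at most $Ld\sigma^2$ in conditional mean. Since $\Psi$ is concave and $0<\Psi'\le1/\tau$,
$$\mathbb E\big[S(Y_{j+1})\mid Y_0,\dots,Y_j\big]\le S(Y_j)-g(Y_j)+Ld\sigma^2/\tau.$$
Sum this over $j<\nu$. Using (15), (16), $\sigma\le1/N$ and the hypothesis on $\nu$, we get
$$\Big(1-\frac\tau4\Big)\mathbb EG\le\mathcal D+\frac\tau4+\frac{\Lambda^C}N\Big(1+\sqrt{T\,\mathbb EG}\Big).$$
By Young's inequality, the last term is at most $\frac\tau4(1+\mathbb EG)+\Lambda^{2C}(1+T)/(\tau N^2)$. The claim follows from $T\ge1$ and $(1-\tau/2)^{-1}\le1+\tau$. ∎

### B.4 Proof of Theorem 1

The particle equations are locally Lipschitz. By Lemma 1(b), their solution stays bounded during a round. By Theorem 2, each round ends in finite time, and its endpoint depends continuously on its starting configuration.

Put $\kappa=\tau/2$. Let $\mathcal F$ consist of the flow maps of (4) over all continuous paths with $\int\|v_t\|_{\mathcal H}dt\le\kappa$. Let $\phi_{\mathbf y}$ be the map generated by the round starting at $\mathbf y$. Since $\frac d{dt}\Psi(\ell_i)=-\mathcal Tv_{\mu_t}(x_i)$, identity (3) gives
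$$g(\mathbf y)=\int_{\rm round}I(\mu_t)\,dt.$$
We check the hypotheses of Proposition 2. Invariance of $\lambda$ and condition 1 follow from Lemma 1.

**Condition 2.** Direct differentiation gives $w'=q(w)$, where
$$q(\omega)=|\beta|\,\frac{(\omega-\tau)(1-\tau\omega)}{1-\tau^2}.$$
Put $\omega=w(\ell)$ and $\tilde z=z-z(0)$. By (4) and (10),
$$\dot x=(\omega+q(\omega))v_t,\qquad\dot\omega=-\omega q(\omega)\mathcal Tv_t,\qquad\dot{\tilde z}=-\omega\operatorname{div}v_t-q(\omega)\langle\nabla V,v_t\rangle.\tag{17}$$
By Lemma 1(b), trajectories starting in $\mathcal K_0=\{\|x\|\le R\}\times w(\mathbb R)\times\{0\}$ stay in the convex set
$$\mathcal K=\{\|x\|\le R+1\}\times[\tau,1/\tau]\times[-\Lambda^C,\Lambda^C].$$
For some constant $r>0$, the right-hand side of (17) is holomorphic on the complex $2r$-neighborhood of $\mathcal K$, and bounded there by $(R\Lambda)^C\|v_t\|_{\mathcal H}$. For $\beta<0$, this follows from (9) and Assumption 3. For $\beta=0$, we have $q=0$, so $V$ does not appear and (9) suffices.

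Split the time interval into at most $(R\Lambda)^C$ pieces, on each of which this bound integrates to at most $r/2$. On each piece, the complex flow started in the $r$-neighborhood of $\mathcal K$ stays in the $2r$-neighborhood and is holomorphic in its initial point. So Lemma 4 below applies with $M=(R\Lambda)^C$.

The displacement $\phi(x,z)-(x,z)$ is read off from the image of $(x,w(z+V(x)),0)\in\mathcal K_0$. Use Lemma 4 at accuracy $\epsilon/(d+1)$, and choose one element of $\mathcal F$ from each class that contains one. This proves condition 2.

**Condition 3.** Take $R=R_{\eta\kappa}+1$. Particles move by at most $1$ in a round, so (12) gives
$$n_R(\mathbf y)-1\le\eta\kappa N\sqrt{I(\mu_t)}$$
throughout the round. Multiply by $\sqrt{I(\mu_t)}$ and integrate over the round. Since $\int\sqrt{I(\mu_t)}\,dt=\kappa$, we obtain $n_R(\mathbf y)-1\le\eta Ng(\mathbf y)$.

**The stopping time.** Let $0=t_0<t_1<\cdots$ be the starting times of the rounds. For $n\ge1$, let $\nu=\min\{n,\inf\{j:t_j\ge T\}\}$. Since $t_{\nu-1}<T$, Cauchy–Schwarz gives
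$$(\nu-1)\kappa=\int_0^{t_{\nu-1}}\sqrt{I(\mu_t)}\,dt\le\sqrt{TG}.$$
Proposition 2 now bounds $\mathbb EG$, and hence $\mathbb E\nu$, uniformly in $n$. So almost surely only finitely many rounds start before time $T$. Finally, $G\ge\int_0^{\min\{T,t_n\}}I(\mu_t)\,dt$, and monotone convergence yields (6). ∎

### B.5 Proof of Theorem 3

The particle equations have linear growth, so they have a global solution. All particles follow the same Lipschitz field $v=v_{\mu_t}$, so their order is preserved. By (3),
$$\dot H=-I+\frac1N\left[v'(x_N)+\sum_{i<N}\Big(v'(x_i)-\frac{v(x_{i+1})-v(x_i)}{x_{i+1}-x_i}\Big)\right].$$
By (9) and Cauchy's estimate, $|v'|$ and $|v''|$ are at most $C\sqrt I$. The $i$-th summand is therefore at most $C\sqrt I\min\{1,x_{i+1}-x_i\}$ in absolute value.

The gaps contained in $(-R_\eta,R_\eta)$ have total length at most $2R_\eta$. By (12), there are at most $2+2\eta N\sqrt I$ other gaps. For a sufficiently small constant $\eta$, it follows that
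$$\dot H\le-I+C\eta I+\frac{CR_\eta}N\sqrt I\le-\frac I2+\frac{(\log N)^C}{N^2}.$$

It remains to bound $H$ from below. From $\log t\le t$,
$$\log\big(N(x_{i+1}-x_i)\big)\le|x_i|+|x_{i+1}|+N\int_{x_i}^{x_{i+1}}e^{-|x|}dx.$$
Hence $H\ge\inf_x(V(x)-2|x|)-2\ge-C$. Integrating the bound on $\dot H$ finishes the proof. ∎

### B.6 Proof of Theorem 4

We apply Proposition 2 with $\beta=0$ and $\tau=1/2$, so that $\Psi(\ell)=\ell$. For the analysis only, attach coordinates $z_i$ as in (5) and perturb them together with the $x_i$. Lift a step $x\mapsto x+u(x)$, where $\|u\|_{\mathcal H}\le1/64$, to
$$(x,z)\mapsto\big(x+u(x),\;z-\log\det(\mathrm{Id}+\nabla u(x))\big).$$
By (9), $\|\nabla u\|_{op}\le1/4$. The lift is therefore a diffeomorphism, and it preserves $\lambda$ by the change of variables formula.

Let $\mathcal F$ consist of the finite compositions of such lifts with $\sum\|u\|_{\mathcal H}\le1/32$. A round is now a block of iterations ending with a perturbation. It is finite by Theorem 2. Its total length $\sum\gamma_n\sqrt{I_n}$ lies in $[1/64,1/32]$, so it defines a map $\phi_{\mathbf y}\in\mathcal F$.

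**Conditions 1 and 2.** By (9), an orbit starting in $\|\operatorname{Im}x\|<1/16$ stays in $\|\operatorname{Im}x\|<1/8$. There, $\operatorname{tr}\log(\mathrm{Id}+\nabla u)$ is holomorphic and bounded by $32d\|u\|_{\mathcal H}$. So for $\phi\in\mathcal F$, the displacement $\phi(x,z)-(x,z)$ depends only on $x$, is holomorphic on $\|\operatorname{Im}x\|<1/16$, and is bounded by $d+1$. This gives condition 1. Lemma 4 with a single factor gives condition 2.

**Descent.** For a matrix $W$ with $\|W\|_{op}\le1/2$, the power series gives $|\operatorname{tr}\log(\mathrm{Id}+W)-\operatorname{tr}W|\le\|W\|_F^2$. By Assumption 1 and (8), one step therefore changes $\ell$ by at most
$$-\mathcal Tu(x)+(L/2+2d)\|u\|_{\mathcal H}^2.$$
Take $u=\gamma_nv_{\mu_n}$ and average over the particles. By (3) and $\gamma\le1/(L+4d)$,
$$g(\mathbf y)\ge\frac12\sum_{n\in{\rm round}}\gamma_nI_n.\tag{18}$$

**Condition 3.** Take $R=R_{\eta/128}+1$. By (12), $(n_R(\mathbf y)-1)_+\le\eta N\sqrt{I_n}/128$ at each iteration of the round. Multiply by $\gamma_n\sqrt{I_n}$, sum over the round and use (18). This gives $n_R(\mathbf y)-1\le\eta Ng(\mathbf y)$.

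**The stopping time.** Let $\nu\le T$ be the number of rounds that start among the iterations $0,\dots,T-1$. By Cauchy–Schwarz and (18),
$$\nu-1\le64\sum_{n<T}\gamma_n\sqrt{I_n}\le64\sqrt{2\gamma TG}.$$
Proposition 2, with $\gamma T$ in place of $T$, gives
$$\mathbb EG\le\tfrac32\mathrm{KL}_0+\tfrac12+\Lambda^C\gamma T/N^2.$$
Since $\gamma_nI_n=\gamma\min\{I_n,\sqrt{I_n}\}$, the theorem follows from (18). ∎

## C Miscellaneous

The following lemma extends the classical covering estimate for analytic functions to compositions. Its constants depend only on $n$.

**Lemma 4.** *Let $M\ge2$, let $\mathcal K\subset[-M,M]^n$ be compact and convex, and let $\mathcal K_0\subset\mathcal K$. Let $\mathcal B$ be the set of holomorphic maps from the complex $1/M$-neighborhood of $\mathcal K$ to $\mathbb C^n$ that are bounded by $M$. Consider the compositions of at most $M$ elements of $\mathcal B$ all of whose partial compositions map $\mathcal K_0$ into $\mathcal K$. For $0<\epsilon\le1/3$, they can be divided into at most $\exp\big((M\log\frac1\epsilon)^C\big)$ classes, each of uniform diameter at most $\epsilon$ on $\mathcal K_0$.*

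*Proof.* Put $r=1/(2nM)$ and $\delta=\epsilon M^{-2M}$. Cover $\mathcal K$ by $M^C$ cubes of half-side $r/2$ with centers in $\mathcal K$. The polydisc of radius $r$ about each center lies in the domain of the maps in $\mathcal B$. By Cauchy's estimate, their Taylor coefficients in the variable rescaled by $r$ are bounded by $M$. On the cube, the term with multi-index $\alpha$ is thus at most $M2^{-|\alpha|}$.

Truncate each series at degree $C\log(M/\delta)$ and round the coefficients to accuracy $\delta/C$. The rounded coefficients divide $\mathcal B$ into at most $\exp\big((M\log\frac1\delta)^C\big)$ classes of diameter at most $\delta$ on $\mathcal K$.

By Cauchy's estimate and convexity, every element of $\mathcal B$ is $M^2$-Lipschitz on $\mathcal K$. Take two compositions of the same length $J\le M$ whose corresponding factors lie in the same classes. On $\mathcal K_0$ they differ by at most $\delta\sum_{j<J}M^{2j}\le\epsilon$. Counting the possible lengths and sequences of classes proves the lemma. ∎
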